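# Best constants in strong approximations for resample quantile and ROC processes

Claude

*Autonomous unpublished manuscript*

**Abstract** A receiver operating characteristic (ROC) curve is a survival function evaluated along a quantile function, so resampling inference for it rests on Gaussian approximation of resampled quantiles. We find the smallest possible uniform error of such an approximation, including its constant, for the bootstrap and the Bayesian bootstrap. Levels within $N^{-1}\log^2N$ of 0 and 1 are excluded, $N$ being the sample size. Under the Csörgő–Révész condition, the least error for the normalized quantile process is asymptotic in probability to $\kappa N^{-1/4}(\log N)^{1/2}\sup|B|^{1/2}$, where $B$ is a Brownian bridge. Here $\kappa=1/\sqrt2$ if the approximating process must be independent of the data, and $\kappa=(\sqrt3-1)/2$ otherwise. The same constants are optimal, in a weighted norm, for the resampled ROC process of two independent samples of comparable sizes, under a smoothness condition satisfied by every binormal model.

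**Key words:** Bahadur–Kiefer representation; Bayesian bootstrap; Bootstrap; Optimal coupling; Quantile process; ROC curve.

## 1 Introduction

The accuracy of a diagnostic marker with distribution $F$ among controls and $G$ among cases is commonly summarized by the ROC curve $R(t)=1-G(F^{-1}(1-t))$. The limiting law of its empirical estimator involves the unknown slope $R'$. Confidence bands are therefore often computed by the bootstrap or the Bayesian bootstrap (BB), and justified by showing that the resampled curve is close to a Gaussian process.

Gu and Ghosal (2008) approximated the bootstrap and BB quantile functions by Kiefer processes, with almost sure error $O(\tau_N)$, where $\tau_N=N^{-3/4}(\log N)^{1/2}(\log\log N)^{1/4}$. (From now on, errors are quoted before multiplication by $\sqrt N$.) For the ROC curve they obtained $O(\tau_N/\alpha_N)$ at distance about $\alpha_N\gg N^{-1/4}$ from the endpoints. Other closely related findings are the following.

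- Kiefer (1970) found the exact size of the distance between the empirical and quantile processes; see also Deheuvels and Mason (1990). These constants describe one prescribed pair of processes.
- Deheuvels (1997) used increments to bound from below the error of any Kiefer approximation to the ordinary quantile process. Deheuvels (2000) obtained faster rates with iterated Kiefer processes.
- Csörgő and Mason (1989) and Alvarez-Andrade and Bouzebda (2013, 2019) gave Gaussian approximations for bootstrapped empirical and quantile processes.
- Beirlant and Deheuvels (1990) and Hsieh and Turnbull (1996) studied strong approximation of the empirical P–P and ROC curves. Bootstrap validity is treated by Horváth, Horváth and Zhou (2008) and, in $L^1$, by Beare and Kaji (2026).

In this paper we minimize the error over all couplings. For both resampling schemes, and for both quantile and ROC processes, we identify the minimum up to a factor $1+o_P(1)$, under Conditions A and C below respectively. To our knowledge this has not been done before. There are two answers. A Gaussian process independent of the data, as required for conditional inference, can achieve the constant $1/\sqrt2$ and no less. An unrestricted one can achieve $(\sqrt3-1)/2$ and no less. We also extend the Kiefer approximations of Gu and Ghosal for the resampled processes to a wider range, under a weaker ROC condition, and show that their almost sure order $\tau_N$ is exact.

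## 2 Notation

The data are two independent i.i.d. sequences $X_i\sim F$ and $Y_j\sim G$, with $F,G$ continuous, of which we use the first $m$ and $n$ terms. Both $m$ and $n$ are nondecreasing in $N=m+n$, and $m/N\to\lambda\in(0,1)$. Put $\bar F=1-F$, $\bar F^{-1}(t)=F^{-1}(1-t)$, $R(0)=0$, $R(1)=1$ and $\bar t=\min(t,1-t)$.

**Condition A** (Csörgő and Révész, 1978): $F$ is twice differentiable on the interior of the smallest interval containing its support, $f=F'>0$ there, and $F(1-F)|f'|/f^2$ is bounded.

**Condition C:** $R$ is twice differentiable on $(0,1)$, $R'>0$, and $\bar t\,|R''(t)|/\{1+R'(t)\}$ is bounded.

Gu and Ghosal assume Condition A for $F$ and $G$ on a common interval, and their Condition B includes boundedness of $F(1-F)|g'|/f^2$, where $g=G'$. This implies Condition C, because $R'=g/f$ and $R''=R'f'/f^2-g'/f^2$ at $\bar F^{-1}(t)$. Condition B fails for $F=N(0,1)$ and $G=N(\mu,v)$ with $\mu>0$, $v\ge1$. Condition C holds for every binormal curve, since then $|R''/R'|\le C(1+|z|)/\Phi'(z)\le C/\bar t$, with $z=\Phi^{-1}(t)$.

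Let $w(t)$ be the maximum of $1+R'$ between $t$ and $1/2$. Integrating the bound on $\{\log(1+R')\}'$ and using $\int R'\le1$, we get from Condition C that
$$R'(t)+\bar t|R''(t)|\le Cw(t),\qquad w(t)\le C/\bar t,\qquad w(u)\le Cw(t)\ \text{ if }|u-t|\le\bar t/2.\tag{1}$$
We use the orders
$$L=\log N,\quad \varepsilon=(L/N)^{1/2},\quad \delta_N=L^2/N,\quad \rho_N=L^{3/2}/N,\quad \ell_N=N^{-3/4}L^{1/2},$$
and the norm $\|x\|=\sup_{\bar t\ge\delta_N}|x(t)|/w(t)$.

Let $\mathbb F_m,\mathbb G_n$ be the empirical distribution functions. A star denotes either the bootstrap or the BB counterpart. Define
$$\mathbb R=\bar{\mathbb G}_n\circ\bar{\mathbb F}_m^{-1},\qquad \mathbb R^*=\bar{\mathbb G}_n^*\circ\bar{\mathbb F}_m^{*-1},\qquad \mathbb Q^*=f(\bar F^{-1})\,(\bar{\mathbb F}_m^{-1}-\bar{\mathbb F}_m^{*-1}).$$
Thus $-\sqrt m\,\mathbb Q^*(1-y)$ is the usual normalized resample quantile process.

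Put $U_i=\bar F(X_i)$ and $U_j'=\bar G(Y_j)$. Resamples are generated from i.i.d. uniform variables $V_i,V_j'$ independent of the data, by inversion for the bootstrap and by taking spacings as weights for the BB. We call the resampling *nested* if the same variables serve for all $N$, as in Gu and Ghosal (2008).

Table 1: Monotone maps, for $0<t<1$. Each is extended to fix 0 and 1, and $V'_{0:n-1}=0$.

| | First sample | Second sample |
|---|---|---|
| Data | $q(t)=U_{\lfloor mt\rfloor+1:m}$ | $p(t)=n^{-1}\sum_{j\le n}1(U'_j\le t)$ |
| Bootstrap | $q^*(t)=V_{\lfloor mt\rfloor+1:m}$ | $p^*(t)=n^{-1}\sum_{j\le n}1(V'_j\le t)$ |
| BB | $q^*(t)=m^{-1}\{\frac12+\sum_{i<m}1(V_i\le t)\}$ | $p^*(t)=V'_{\lfloor nt\rfloor:n-1}$ |

Almost surely, on $(0,1)$,
$$\bar{\mathbb F}_m^{-1}=\bar F^{-1}\circ q,\quad \bar{\mathbb F}_m^{*-1}=\bar F^{-1}\circ q\circ q^*,\quad \mathbb R=p\circ R\circ q,\quad \mathbb R^*=p^*\circ\mathbb R\circ q^*.\tag{2}$$

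For a pair $\mathbf B=(B_1,B_2)$ of independent Brownian bridges, let
$$Z(t)=m^{-1/2}R'(t)B_1(t)+n^{-1/2}B_2(R(t)).$$
Pairs $\mathbf B^*$ and $\mathbf B'$ define $Z^*$ and $Z'$ in the same way. (Primes on random processes never denote derivatives.) A *version* is any such $Z'$, for each $N$, on the same probability space as the data and the resample. It is *data-independent* if $\mathbf B'$ is independent of the data. Put $h(t)=q^*(t)-t$ and
$$\sigma_N^2=\frac{R'^2}{m}+\frac{R'}{n},\qquad \sigma^2=\frac{R'^2}{\lambda}+\frac{R'}{1-\lambda},\qquad \Lambda_N=L^{1/2}\big\|\sigma_N|h|^{1/2}\big\|.$$

**Definition.** The number $\kappa$ is the *best constant* for a process $\mathbb D$ in a class of versions if

1. every sequence in the class satisfies $\|\mathbb D-Z'\|\ge\{\kappa-o_P(1)\}\Lambda_N$;
2. some sequence in the class satisfies $\|\mathbb D-Z'\|/\Lambda_N\to\kappa$ in probability.

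We set $\kappa_1=1/\sqrt2$ and $\kappa_2=(\sqrt3-1)/2$. For $\mathbb Q^*$ we use the *one-sample case* of this notation: $N=m$, $\lambda=1$, $R(t)=t$, $w=\sigma=1$, and terms involving $n$ are dropped.

We write $\xi\lesssim a$, or $\xi=\tilde O(a)$, if for every $A>0$ there is $C$ with $\Pr(|\xi|>Ca)\le CN^{-A}$. For indexed quantities, the exceptional event is that the inequality fails somewhere in the stated range. Such a bound implies $\xi=O(a)$ a.s. Couplings are attached to given variables through regular conditional distributions, using *fresh* randomization, independent of everything introduced earlier.

## 3 Optimal approximations for bootstrap and the BB quantile processes

**Theorem 3.1** (Best constants for resample quantile processes) Let $F$ satisfy Condition A. For both the bootstrap and the BB, the best constant for $\mathbb Q^*$ is $\kappa_1$ among data-independent versions and $\kappa_2$ among all versions. Consequently, for $x>0$ and $i=1,2$,
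$$\sup_{Z'}\Pr\{\|\mathbb Q^*-Z'\|\le x\ell_N\}\to\Pr\Big\{\sup_t|B(t)|\le x^2/\kappa_i^2\Big\},$$
where $Z'$ ranges over the corresponding class and $B$ is a Brownian bridge.

Two lemmas are used, both proved in Section 5.

**Lemma 3.1** Let $\phi$ be a map in Table 1, and let $k$ be its sample size, $m$ or $n$. From $\phi$ and fresh randomization one can construct a Brownian bridge $B_\phi$ with
$$|\phi(t)-t-k^{-1/2}B_\phi(t)|\lesssim\varepsilon^2,\qquad 0\le t\le1.\tag{3}$$
For these maps, and also for $\phi=q\circ q^*$, uniformly in $0\le x\le y\le1$,
$$\big|\sqrt{\phi(y)-\phi(x)}-\sqrt{y-x}\big|\lesssim\varepsilon,\qquad |\phi(y)-\phi(x)-(y-x)|\lesssim\varepsilon\sqrt{y-x}+\varepsilon^2.\tag{4}$$
In particular,
$$|\phi(t)-t|\lesssim\varepsilon\sqrt{\bar t}=o(\bar t),\qquad \bar t\ge\delta_N/8.\tag{5}$$

**Lemma 3.2** Assume Condition C or the one-sample case. Let $\mathbf B$ be constructed from the data and fresh randomization. Let $\mathbf B^*$ be independent of the data and $\mathbf B$ jointly, with $B_1^*=B_{q^*}$. Suppose that
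$$\|\mathbb D-Z^*-\Xi\|\lesssim\rho_N,\qquad\text{where }\ \Xi(t)=Z(t+h(t))-Z(t).\tag{6}$$

(a) $\Lambda_N/\ell_N=\Lambda(B_1^*)+o_P(1)$, where $\Lambda(B)=\lambda^{-1/4}\sup_{0<t<1}\sigma(t)|B(t)|^{1/2}/w(t)$ is a.s. positive and finite.

(b) The best constant for $\mathbb D$ is $\kappa_1$ among data-independent versions and $\kappa_2$ among all versions.

(c) For nested resampling, every sequence of data-independent versions satisfies
$$\limsup_{N\to\infty}\frac{\|\mathbb D-Z'\|}{\tau_N}\ge\kappa_1\sup_{0<t<1}\frac{\sigma(t)}{w(t)}\Big\{\frac{2t(1-t)}{\lambda}\Big\}^{1/4}\quad a.s.\tag{7}$$

**Proof of Theorem 3.1:** By Condition A, the derivative of $\log f(\bar F^{-1}(t))$ is $O(1/\bar t)$. Taylor's formula and (5) therefore give, for $\phi=q$ and $\phi=q\circ q^*$,
$$f(\bar F^{-1}(t))\{\bar F^{-1}(t)-\bar F^{-1}(\phi(t))\}=\phi(t)-t+\tilde O(\varepsilon^2),\qquad\bar t\ge\delta_N.$$
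Subtracting, and using (2) and (3),
$$\mathbb Q^*(t)=q(q^*(t))-q(t)+\tilde O(\varepsilon^2)=m^{-1/2}\{B_{q^*}(t)+B_q(t+h(t))-B_q(t)\}+\tilde O(\varepsilon^2).$$
This is (6) with $B_1=B_q$. Apply Lemma 3.2, noting that $\Lambda(B)=\sup|B|^{1/2}$ has a continuous distribution. $\square$

## 4 Optimal approximations for bootstrap and the BB versions of the ROC process

### 4.1 Best constants for the ROC curve

**Theorem 4.1** (Expansions and best constants for ROC processes) Assume Condition C. For both the bootstrap and the BB, there are pairs $\mathbf B,\mathbf B^*$ as in Lemma 3.2 such that
$$\|\mathbb R-R-Z\|\lesssim\rho_N,\tag{8}$$
$$\|\mathbb R^*-\mathbb R-Z^*-\Xi\|\lesssim\rho_N.\tag{9}$$
The best constant for $\mathbb R^*-\mathbb R$ is $\kappa_1$ among data-independent versions and $\kappa_2$ among all versions. The errors of the optimal sequences, divided by $\ell_N$, converge in law to $\kappa_1\Lambda(B)$ and $\kappa_2\Lambda(B)$.

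Substituting (3) into (2) leaves bridges evaluated at random times. The resulting errors are as large as $\Xi$ and would affect the constant. The next lemma, proved in Section 5, removes them.

**Lemma 4.1** Assume Condition C, and let $T=R\circ q$ or $T=\mathbb R\circ q^*$. Suppose $T$ is $\mathcal F$-measurable and $\tilde B$ is a Brownian bridge independent of $\mathcal F$. Then there is a Brownian bridge $B$ independent of $\mathcal F$ with
$$|\tilde B(T(t))-B(R(t))|\lesssim L\varepsilon\sqrt{w(t)},\qquad \bar t\ge\delta_N/2.$$

**Proof of Theorem 4.1:** By (1) and (5), for $\phi=q$, $q^*$ or $q\circ q^*$,
$$R(\phi(t))-R(t)=R'(t)\{\phi(t)-t\}+\tilde O(w(t)\varepsilon^2),\qquad\bar t\ge\delta_N/8.\tag{10}$$

1. **Proof of (8):** With $T=R\circ q$ we have $\mathbb R-R=(p\circ T-T)+(R\circ q-R)$. Take $B_1=B_q$, and obtain $B_2$ from Lemma 4.1 with $\tilde B=B_p$ and $\mathcal F$ generated by $(q,B_q)$. Then (3) and (10) give (8), even on $\bar t\ge\delta_N/2$.

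2. **Proof of (9):** With $T=\mathbb R\circ q^*$,
$$\mathbb R^*-\mathbb R=(p^*\circ T-T)+(R\circ q^*-R)+\{(\mathbb R-R)\circ q^*-(\mathbb R-R)\}.\tag{11}$$
Take $B_1^*=B_{q^*}$. Obtain $B_2^*$ from Lemma 4.1 with $\tilde B=B_{p^*}$ and $\mathcal F$ generated by the data, $\mathbf B$, $q^*$ and $B_1^*$. This gives the required independence. The first two terms of (11) sum to $Z^*+\tilde O(w\rho_N)$. By step 1, (1) and (5), the third is $\Xi+\tilde O(w\rho_N)$.

The remaining assertions follow from Lemma 3.2. $\square$

**Remark 1:** Hsieh and Turnbull (1996) state a Brownian bridge approximation like (8) on fixed subintervals, with remainder $o(N^{-1}\log^2N)$. The shifted increment $\Xi$ is of the kind familiar from Bahadur–Kiefer theory. In the normalization used here, Kiefer's (1970) constant for the classical remainder is 1.

### 4.2 Implication for Kiefer approximations

**Corollary 4.2** Assume Condition C and nested resampling. There are independent Kiefer processes $K_1,K_2$, independent of the data, such that a.s., uniformly on $\bar t\ge\delta_N$,
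$$\mathbb R^*(t)=\mathbb R(t)+R'(t)\frac{K_1(t,m)}{m}+\frac{K_2(R(t),n)}{n}+O(w(t)\tau_N).$$
No data-independent versions achieve $o(w(t)\tau_N)$. Under Condition A the same statements hold for $\mathbb Q^*$ in the one-sample case, where the right side of (7) equals $2^{-3/4}$.

**Proof:** By Theorem C of the Appendix, all maps in Table 1 are a.s. within $O(\sqrt{\log L/N})$ of the identity. By (10), the map $T$ in (11) satisfies $T-R=O(w\sqrt{\log L/N})$. Hence (4) shows that the first term of (11) is $p^*\circ R-R+O(w\tau_N)$. The second is $R'h+O(w\varepsilon^2)$, and the third is $O(w\tau_N)$ by (14) below. Now apply Theorem B to $q^*$ and $p^*$. For $\mathbb Q^*$, use $\mathbb Q^*=h+\Xi+\tilde O(\varepsilon^2)$. The lower bounds are (7). $\square$

**Remark 2:** Since $w(t)\le C/\bar t$, the corollary contains Theorems 3.1 and 3.2 of Gu and Ghosal (2008) and the two resampling assertions of their Theorem 4.1. The optimal versions in our Theorems 3.1 and 4.1 are built separately for each $N$, and are optimal in probability. We do not determine whether Kiefer processes can attain equality in (7).

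## 5 Proof of the Lemmas

### 5.1 Proof of Lemma 3.1

Normal tail bounds at pairs of multiples of $1/N$, with the reflection principle in between, show that every Brownian bridge satisfies
$$|B(y)-B(x)|\lesssim\{L(|y-x|+1/N)\}^{1/2},\qquad x,y\in[0,1].\tag{12}$$
Each map in Table 1 differs from a uniform empirical distribution or quantile function, of size $k$ or $k-1$, by $O(1/N)$ or by at most one spacing. A spacing exceeds $x$ with probability at most $(1-x)^{k-1}$, so all spacings are $\tilde O(\varepsilon^2)$. Theorem A now gives (3), and (12) gives the second bound in (4).

For $\mu,\nu,b\ge0$,
$$|\nu-\mu|\le b\sqrt\mu+b^2\ \Longrightarrow\ |\sqrt\nu-\sqrt\mu|\le2b\ \Longrightarrow\ |\nu-\mu|\le4b\sqrt\mu+4b^2.\tag{13}$$
So the two bounds in (4) are equivalent. The first is preserved under composition. Taking $x=0$ or $y=1$ gives (5). $\square$

### 5.2 Three auxiliary lemmas

The first lemma bounds the least energy of a function confined to a tube. This is the taut string problem, studied for the Wiener process by Lifshits and Setterqvist (2015). Our proof uses McShane's (1934) extension formula.

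**Lemma 5.1** Let $u_0<\dots<u_k$, let $x_i$ be real and $b_i\ge0$, and put $e_{il}=(|x_l-x_i|-b_i-b_l)^+$. There is a continuous function $c$, linear between the $u_i$, with
$$|c(u_i)-x_i|\le b_i\ \text{ for all }i,\qquad \int\dot c^{\,2}\le\sum_{i<l}\frac{e_{il}^2}{u_l-u_i}.$$

**Proof:** Let $\gamma(u)$ be the maximum of $e_{il}/(u_l-u_i)$ over pairs $i<l$ with $u\in[u_i,u_l]$. Then $\int\gamma^2$ is at most the stated sum. Put
$$c(u)=\min_i\Big\{x_i+b_i+\Big|\int_{u_i}^u\gamma\Big|\Big\}.$$
Then $|\dot c|\le\gamma$ a.e. and $c(u_l)\le x_l+b_l$. Also $c(u_l)\ge x_l-b_l$, since $|\int_{u_i}^{u_l}\gamma|\ge x_l-x_i-b_i-b_l$. Linear interpolation of the values $c(u_i)$ does not increase the energy. $\square$

The second lemma is the source of the constant $\kappa_2$.

**Lemma 5.2** For a finitely supported real sequence $(x_i)_{i\in\mathbb Z}$, put $A=\sum x_i^2$, $D=\sum(x_{i+1}-x_i)^2$ and $V=\sum|x_{i+1}-x_i|$. Then $\sqrt{A+D}-\sqrt A\le\kappa_2V$.

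**Proof:** We may take $V=1$. The upward steps and the downward steps each total $1/2$, so $D\le1/2$. Clearly $D\le4A$. We claim that also $D\le A+1/4$.

The steps with $x_i<0<x_{i+1}$ divide the sequence into stretches. Let $S_0,S_1,\dots$ be the total descents in these stretches. Each stretch runs from a nonnegative to a nonpositive value, so $x_i^-x_{i+1}^+\le S_{j-1}S_j$ at the $j$th dividing step. The squared upward steps therefore sum to at most
$$\sum_i(x_i^-+x_{i+1}^+)^2\le A+2\sum_jS_{j-1}S_j.$$
The squared downward steps sum to at most $\sum S_j^2$. Thus $D\le A+(\sum S_j)^2=A+1/4$.

If $A\ge1/4$, the lemma follows from $D\le1/2$. If $A\le1/12$, then $D\le4A$ gives the bound $(\sqrt5-1)/\sqrt{12}<\kappa_2$. In between, use the bound $\sqrt{2A+1/4}-\sqrt A$. It is convex in $\sqrt A$, and its endpoint values are $(\sqrt5-1)/\sqrt{12}$ and $\kappa_2$. $\square$

Below, $\chi_k$ denotes the Euclidean norm of a $k$-dimensional standard normal vector.

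**Lemma 5.3** Let $\Sigma_0\le\Sigma_1$ be positive definite $k\times k$ matrices, and let $v$ be the largest diagonal entry of $\Sigma_1$. Suppose that
$$(\mu^\top\Sigma_1\mu)^{1/2}\le(\mu^\top\Sigma_0\mu)^{1/2}+\theta|\mu|_1\quad\text{for all }\mu.$$
For every $x>0$ there is a coupling of $Y_0\sim N(0,\Sigma_0)$ and $Y_1\sim N(0,\Sigma_1)$ with
$$\Pr\{|Y_1-Y_0|_\infty>\theta x+C_k\sqrt v\}\le\Pr(\chi_k>x),$$
where $C_k$ depends only on $k$.

**Proof:** Choose $C_k$ so that a ball of radius $C_k$ with any centre $y$ has standard normal measure at least $\min\{\Pr(\chi_k\ge|y|),1/2\}$. This is possible. For large $|y|$, radius 3 already gives measure at least $c_ke^{-(|y|-1)^2/2}\ge\Pr(\chi_k\ge|y|)$. For bounded $|y|$, a large radius gives measure at least $1/2$.

Let $P_i=N(0,\Sigma_i)$, let $\mathcal E_i$ be the image of the unit ball under $\Sigma_i^{1/2}$, and let $\mathcal C=[-1,1]^k$. Comparing support functions,
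$$\mathcal E_0\subset\mathcal E_1\subset\mathcal E_0+\theta\mathcal C,\qquad \mathcal E_1\subset\sqrt v\,\mathcal C.$$
Write $S^+=S+(\theta x+C_k\sqrt v)\mathcal C$. By Theorem E it suffices to prove $P_1(S)\le P_0(S^+)+\Pr(\chi_k>x)$ for nonempty closed $S$.

Let $z$ be the least number for which $z\mathcal E_1$ meets $S$. Then $P_1(S)\le\Pr(\chi_k\ge z)$, so we may assume $z\le x$. In that case $S^+$ contains $y+C_k\mathcal E_0$ for some $y\in z\mathcal E_0$. Hence $P_0(S^+)\ge\min\{P_1(S),1/2\}$, which settles the case $P_1(S)\le1/2$.

Since $\mathcal E_0\subset\mathcal E_1$, the same argument, with no restriction on $z$, gives $P_1(O^+)\ge\min\{P_0(O),1/2\}$ for closed $O$. By inner regularity this also holds for open $O$. If $P_1(S)>1/2$, let $O$ be the complement of $S^+$. Then $O^+$ misses $S$, so $P_1(O^+)\le1-P_1(S)<1/2$. It follows that $P_0(O)\le1-P_1(S)$, as required. $\square$

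### 5.3 Proof of Lemma 3.2

#### 5.3.1 Preliminaries and statement (a)

The function $\sigma/w$ is positive, continuous and bounded, and $\sqrt N\sigma_N/w\to\sigma/w$ uniformly. Together with (3), this proves (a).

By (1) and (12), $Z$ and every other version satisfy
$$|Z(u)-Z(t)|\lesssim w(t)\,\varepsilon\,(|u-t|+1/N)^{1/2},\qquad \bar t\ge\delta_N/2,\quad|u-t|\le\bar t/2.\tag{14}$$
Here we used $|R'(u)-R'(t)|\,|B_1(t)|\lesssim w(t)|u-t|(L/\bar t)^{1/2}$.

With fresh randomization write $B_i(t)=W_i(t)-tW_i(1)$, for independent Wiener processes $W_1,W_2$, and put
$$M(t)=m^{-1/2}\int_{1/2}^tR'\,dW_1+n^{-1/2}W_2(R(t)).$$
This Gaussian process has independent increments, with variances $\int\sigma_N^2$. Integration by parts shows that $Z-M$ has Lipschitz constant $\tilde O(\varepsilon)$ on each compact subinterval of $(0,1)$. On such a subinterval, increments of $Z$ and $M$ over distances $O(LN^{-1/2})$ therefore differ by $\tilde O(\rho_N)$. Define $M^*$ and $M'$ likewise from $Z^*$ and $Z'$.

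#### 5.3.2 The lower bounds and statement (c)

These assertions concern only the data, the resample and $Z'$. We may therefore take all auxiliary randomization to be fresh relative to $Z'$. If $Z'$ is data-independent, then $M'$ is independent of $M$.

Fix $t_0\in(0,1)$ and $0<\eta<1/10$. Put
$$E_N=\{|h(t_0)|\ge N^{-1/2}/L\},\qquad \Lambda_N(t_0)=\sigma_N(t_0)\{L|h(t_0)|\}^{1/2}/w(t_0).$$
We show that
$$\Pr\big\{E_N,\ \|\mathbb D-Z'\|<(\kappa_i-3\eta)\Lambda_N(t_0)\big\}\tag{15}$$
is $o(1)$ for $i=2$ and any $Z'$, and is $O(N^{-2})$ for $i=1$ and data-independent $Z'$.

Let $s$ be one of the $O(L^3)$ multiples of $N^{-1/2}L^{-2}$ with $N^{-1/2}/L\le|s|\le N^{-1/2}L$. Put $a=\sigma_N(t_0)(L|s|)^{1/2}$, so that $a\ge cN^{-3/4}$. Let $t_l=t_0+2l|s|$ for $1\le l\le k$, where $k=\lfloor L^{-5}/(2|s|)\rfloor-1=N^{1/2+o(1)}$. Define
$$\xi_l=M(t_l+2s)-2M(t_l+s)+M(t_l),\qquad \zeta_l=M^*(t_l+s)-M^*(t_l),$$
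and define $\zeta'_l$ like $\zeta_l$, from $M'$. Each of the three families consists of independent centred normal variables. Their variances are asymptotic to $2a^2/L$, $a^2/L$ and $a^2/L$, uniformly in $l$ and $s$.

On $E_N$, choose the $s$ nearest to $h(t_0)$. By (4), $|h-s|\lesssim N^{-1/2}L^{-2}$ on $[t_0,t_0+L^{-5}]$. By (14), replacing $h$ by $s$ in $\Xi$ costs $\tilde O(N^{-3/4}L^{-1/2})$ there, which is $o(a)$. Compare the values of $\mathbb D-Z'$ at $t_l$ and $t_l+s$. Outside an event of probability $O(N^{-2})$, we get
$$\{2w(t_0)+o(1)\}\|\mathbb D-Z'\|\ge\max_l|\xi_l+\zeta_l-\zeta'_l|-o(a),\qquad a\sim w(t_0)\Lambda_N(t_0).$$
It remains to bound this maximum for each deterministic $s$ and take a union over $s$.

1. *Arbitrary $Z'$.* The variables $\xi_l+\zeta_l$ are independent, and each exceeds $(1-\eta)\sqrt3\,a$ with probability $N^{-(1-\eta)^2/2+o(1)}$. One of them does so, except with probability $O(\exp(-N^{\eta/2}))$. Also $\max|\zeta'_l|\le(1+\eta)a$, except with probability at most $N^{-\eta+o(1)}$. This proves the claim for $i=2$.

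2. *Data-independent $Z'$.* By the binomial Chernoff bound, at least $N^{\eta/2}$ indices satisfy $\xi_l\ge(1-\eta)\sqrt2\,a$, except with probability $O(\exp(-N^{\eta/2}))$. Condition on $M$, and apply Hoeffding's inequality separately to $\zeta$ and $\zeta'$. Except with probability $2\exp(-cN^{\eta/2})$, fewer than a third of these indices have $|\zeta_l|>\eta a$, and fewer than a third have $|\zeta'_l|>\eta a$. Any remaining index proves the claim for $i=1$.

Now $\Pr(E_N)\to1$. Apply (15) at finitely many points $t_0$, then let these points become dense and $\eta\downarrow0$. By (a) and continuity of $B_1^*$, this gives both lower bounds in (b).

For nested resampling, Theorem C gives $\limsup|h(t_0)|/\{2t_0(1-t_0)\log L/m\}^{1/2}=1$ a.s. The Borel–Cantelli lemma applied to (15), for rational $t_0$ and $\eta$, proves (c).

#### 5.3.3 Reduction of the upper bounds to a constant shift

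Fix an integer $H\ge3$. For $1\le j\le H-2$ put
$$I_j=[j/H,(j+1)/H],\qquad s_j=m^{-1/2}B_1^*(j/H),$$
$$\Xi_j(t)=M(t+s_j)-M(t),\qquad a_j=(L|s_j|)^{1/2}\max_{I_j}\sigma_N.$$
It suffices to construct, for every $H$ and $\theta>\kappa_i$, a version in the appropriate class such that, with probability tending to one,
$$Z'=Z^*\ \text{ outside }\bigcup_jI_j,\qquad \sup_{I_j}|Z^*+\Xi_j-Z'|\le\{\theta+o(1)\}a_j\ \text{ for all }j.\tag{16}$$

To see this, let $\omega_H$ be the modulus of continuity of $B_1^*$ at distance $1/H$. By (3) and (14), both $|\Xi-\Xi_j|/w$ on $I_j$ and $|\Xi|/w$ on the two end cells (for $\bar t\ge\delta_N$) are at most $C\ell_N\omega_H^{1/2}+o_P(\ell_N)$, with $C$ free of $H$. Hence (16) implies
$$\frac{\|\mathbb D-Z'\|}{\ell_N}\le\theta\lambda^{-1/4}\max_j\frac{|B_1^*(j/H)|^{1/2}\max_{I_j}\sigma}{\min_{I_j}w}+C\omega_H^{1/2}+o_P(1).$$
The ratios $\max_{I_j}\sigma/\min_{I_j}w$ are uniformly bounded by (1), and $B_1^*$ is continuous and vanishes at 0 and 1. So the sum of the first two terms tends to $\theta\Lambda(B_1^*)$ as $H\to\infty$. Letting $H\to\infty$ and $\theta\downarrow\kappa_i$ slowly enough with $N$ then completes (b).

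In both constructions we condition on all the values $B_1^*(j/H)$. We may assume $N^{-1/2}/L\le|s_j|\le N^{-1/2}L$ for all $j$, since this event has probability tending to one; off it, take $Z'=Z^*$. We write $s,a$ for $s_j,a_j$. Constants may now depend on $H$.

#### 5.3.4 A data-independent version with constant $\kappa_1$

Let $\theta>\kappa_1$. Divide $I_j$ into $k=\lceil N^{1/2}L^2\rceil$ equal parts by points $u_0,\dots,u_k$. Apply Lemma 5.1 with $x_i=\Xi_j(u_i)$ and $b_i=\theta a$ for $0<i<k$, and with $x_i=b_i=0$ at the two ends. The process $\Xi_j$ is $o_P(a)$ at the ends. By (14), its largest oscillation on a part is $o_P(a)$. So the resulting function satisfies
$$\sup_{I_j}|\Xi_j-c|\le\{\theta+o_P(1)\}a.$$

The values of $\Xi_j$ are nonnegatively correlated, with variances at most $v=\{1+o(1)\}a^2/L=N^{-3/2+o(1)}$. Their differences thus have variances at most $2v$. A centred normal variable $\xi$ with variance at most $u$ satisfies
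$$\mathrm E\{(|\xi|-b)^+\}^2\le u\,e^{-b^2/(2u)}.$$
The sum of $1/(u_l-u_i)$ is $N^{1+o(1)}$ over all pairs, and $N^{1/2+o(1)}$ over pairs containing an end. Therefore
$$m\,\mathrm E\int_{I_j}\dot c^{\,2}\le N^{1/2-\theta^2+o(1)}+N^{-\theta^2/2+o(1)}\to0,$$
because $\theta^2>1/2$.

Do this on every $I_j$, put $c=0$ on the end cells, and set $\psi=\sqrt m\,c/R'$. Then $\psi$ vanishes at every $j/H$. Since $1/R'$ is Lipschitz on $\bigcup I_j$, we have $\int\dot\psi^2\le Cm\int\dot c^{\,2}\to0$ in probability.

Let $\mathcal G$ be generated by the data, $W_1,W_2,B_2^*$ and the values $B_1^*(j/H)$. The function $\psi$ is $\mathcal G$-measurable. Given $\mathcal G$, the process $B_1^*$ is a bridge conditioned only on these values. By Theorem D and maximal coupling, there is $B_1'$ with the same conditional law as $B_1^*$ and with $\Pr(B_1'\ne B_1^*+\psi)\to0$.

The pair $\mathbf B'=(B_1',B_2^*)$ has the same joint law with the data as $\mathbf B^*$. Thus $Z'$ is a data-independent version. It equals $Z^*+c$ with probability tending to one, which proves (16).

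#### 5.3.5 An unrestricted version with constant $\kappa_2$

Fix integers $r,\Gamma,J\ge2$ and a number $\eta>0$, and put $d=2\Gamma r$. We cut $I_j$ into short blocks at places where the noise driving $\Xi_j$ is small, and apply Lemma 5.3 in each block.

1. **Discretization.** Let $u_i=u_0+is/r$, where $u_0$ is the left end of $I_j$ if $s>0$ and the right end otherwise. Let $e_i$ be $M(u_i)-M(u_{i-1})$ divided by its standard deviation. These variables are i.i.d. standard normal, with $\max|e_i|=O_P(\sqrt L)$. Uniformly over $u_i\in I_j$,
$$\Xi_j(u_i)=\sigma_N(u_i)|s|^{1/2}\,r^{-1/2}\sum_{l=i+1}^{i+r}e_l+o_P(a).$$
By (14), with probability tending to one, $\Xi_j$, $Z^*$ and any given version oscillate by at most $Cr^{-1/2}a$ between neighbouring grid points. The constant is free of $r,\Gamma,J$.

2. **Creating gaps.** Split the $e_i$ into consecutive segments of length $d$, and the segments into consecutive groups of $J$. Keep only complete groups within $I_j$. In each group, call the segment of least Euclidean norm the *gap*, and let $z$ be that norm. With $S(x)=\Pr(\chi_d>x)$, we have $\Pr(z>x)=S(x)^J$. There are $N^{1/2+o(1)}$ groups, so with probability tending to one every $z$ is at most $(2L/J)^{1/2}$.

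   Given the position and norm of the gap, the other segments of the group are independent standard normal vectors conditioned to have norm above $z$. Keep their directions, and replace each norm $x$ by the solution $\tilde x$ of $S(\tilde x)=S(x)/S(z)$. This makes them independent standard normal vectors. The density of $\chi_d$ is log-concave, hence so is $S$, and $S(x)\le S(x-z)S(z)$. Thus $x-z\le\tilde x\le x$.

   Replace each gap by zeros, and call the new sequence $\tilde e_i$. Given the positions of the gaps, its terms outside the gaps are i.i.d. standard normal. Any $r$ consecutive indices meet at most two segments. So, by the Cauchy–Schwarz inequality, the normalized sums $r^{-1/2}\sum e_l$ of step 1 change by at most $2(L/J)^{1/2}$.

3. **Independent blocks.** Cut $I_j$ at the midpoints of the gaps. The pieces before the first cut and after the last have length $O(|s|)$. On them $\Xi_j=o_P(a)$, and we leave $Z^*$ unchanged.

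   Relabel the grid points of a block between consecutive cuts as $u_0,\dots,u_k$. Then $k$ is a multiple of $d$ and $k\le2Jd$. Put $\nu=\sigma_N(u_0)|s|^{1/2}$ and
$$\xi_i=r^{-1/2}\sum_{l=i+1}^{i+r}\tilde e_l.$$
Only terms with $\Gamma r<l\le k-\Gamma r$ contribute, and $\xi_0=\xi_k=0$.

   Condition further on the positions of all gaps, and on $B_1^*$ and $B_2^*\circ R$ outside the interiors of the blocks. What remains of $\mathbf B^*$ in each block is a pair of independent short Brownian bridges. Let $\nu\beta_i$, $0<i<k$, be the deviation of $Z^*(u_i)$ from its conditional mean. The vectors $\beta$ and $\xi$ of all blocks are conditionally independent and centred normal. Since $R'$ is positive and uniformly continuous on $I_j$,
$$\mathrm{Cov}(\beta_i,\beta_l)=r^{-1}(i\wedge l-il/k)+o(1),$$
uniformly over blocks.

4. **Comparison of covariances.** Put $\theta_\Gamma=\kappa_2(1+4\Gamma^{-1/2})$. We claim that, uniformly over blocks and $|\mu|_1\le1$,
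$$\mathrm{sd}\{\mu^\top(\beta+\xi)\}\le\mathrm{sd}(\mu^\top\beta)+\theta_\Gamma+o(1).\tag{17}$$
Let $y_l=\sum_{i\ge l}\mu_i-c_0$ for $1\le l\le k$, with $c_0$ chosen so that $\sum y_l=0$. Summation by parts gives $\mathrm{Var}(\mu^\top\beta)=A+o(1)$ and $\mathrm{Var}(\mu^\top\xi)=D$, where
$$A=\frac1r\sum_{l=1}^ky_l^2,\qquad D=\frac1r\sum_{\Gamma r<l\le k-\Gamma r}(y_l-y_{l-r})^2.$$
Splitting by residue classes modulo $r$ writes $(A,D)$ as an average of $r$ pairs
$$A_x=\sum_{i=1}^{k/r}x_i^2,\qquad D_x=\sum_{\Gamma<i\le k/r-\Gamma}(x_i-x_{i-1})^2.$$
Each $x$ is a subsequence of $y$, so its total variation is at most 1, and $D_x\le1$.

   If $A_x>4$, then $\sqrt{A_x+D_x}-\sqrt{A_x}\le1/4<\kappa_2$. Otherwise, among the first $\Gamma$ terms of $x$, and among the last $\Gamma$, there is one of modulus at most $2\Gamma^{-1/2}$. Keep the part of $x$ from one of these terms to the other, and extend it by zeros. The new sequence has variation at most $1+4\Gamma^{-1/2}$, sum of squares at most $A_x$, and sum of squared steps at least $D_x$. Lemma 5.2 gives $\sqrt{A_x+D_x}-\sqrt{A_x}\le\theta_\Gamma$.

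   In both cases $D_x\le2\theta_\Gamma\sqrt{A_x}+\theta_\Gamma^2$. By Jensen's inequality the same holds for $(A,D)$, which proves (17).

5. **The new version.** Apply Lemma 5.3 to the laws of $\beta$ and $\beta+\xi$, with $x=(1+\eta)\sqrt L$, independently in each block. The dimensions and variances are bounded. We obtain vectors $\beta'$ with the conditional law of $\beta$ and
$$|\beta+\xi-\beta'|_\infty\le\{\theta_\Gamma(1+\eta)+o(1)\}\sqrt L.$$
The failure probability in one block is at most $N^{-(1+\eta)^2/2+o(1)}$, so the bound holds in all blocks with probability tending to one.

   In each block, redraw the two short bridges from their conditional law given that their deviation vector is $\beta'$. Under the conditioning of step 3, the new short bridges have the same joint law as the old ones. Hence the resulting pair $\mathbf B'$ has the law of $\mathbf B^*$, and $Z'$ is a version. At the grid points of a block, $Z'-Z^*=\nu(\beta'-\beta)$.

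Since $\nu\sqrt L\le a$, steps 1–5 give, with probability tending to one,
$$\sup_{I_j}|Z^*+\Xi_j-Z'|\le\{\theta_\Gamma(1+\eta)+2J^{-1/2}+Cr^{-1/2}+o(1)\}a.$$
Taking $r,\Gamma,J$ large and $\eta$ small proves (16) for any $\theta>\kappa_2$. $\square$

### 5.4 Proof of Lemma 4.1

We run Lévy's midpoint construction for both time changes with the same coefficients, in the spirit of the dyadic scheme of Komlós, Major and Tusnády (1975). By symmetry, only $t\le1/2$ needs to be considered.

1. **Increments of $T$ and $R$.** For $\delta_N/4\le t\le1/2$ and $a<b$ in $\{0,1\}\cup[t/2,1/2]$, we show that
$$\big|\sqrt{T(b)-T(a)}-\sqrt{R(b)-R(a)}\big|\lesssim\varepsilon\sqrt{w(t)}.\tag{18}$$
By (4) for $p$, it suffices to treat $T=R\circ\phi$ with $\phi=q$ or $q\circ q^*$. Write $w=w(t)$, $\mu=R(b)-R(a)$ and $e(u)=\phi(u)-u$, and read $R'e$ as zero at 0 and 1. By (10) and (13), it is enough to prove
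$$|R'(b)e(b)-R'(a)e(a)|\lesssim\varepsilon\sqrt{w\mu}+w\varepsilon^2.$$

   Let $u\in\{a,b\}\setminus\{0,1\}$. By (1), $R'\ge R'(u)/2$ within distance $cuR'(u)/w$ of $u$, and $R'(u)\le Cw$. Integrating over $[a,b]$ gives the Landau-type inequality
$$R'(u)^2\min(b-a,u)\le Cw\mu.\tag{19}$$
If $a\le b/2$, then $b-a\ge u/2$, and (5) and (19) give $|R'(u)e(u)|\lesssim\varepsilon\sqrt{w\mu}$ at both ends.

   If $a>b/2$, write the difference as
$$R'(b)\{e(b)-e(a)\}+\{R'(b)-R'(a)\}e(a).$$
The first term has the required bound by (4) and (19). For the second, use $|e(a)|\lesssim\varepsilon\sqrt a$ and
$$|R'(b)-R'(a)|^2\le|R'(b)^2-R'(a)^2|\le2\int_a^bR'|R''|\le Cw\mu/a.$$

2. **The coupling.** Condition on $\mathcal F$, and take a dyadic grid with mesh in $(\varepsilon^2/2,\varepsilon^2]$. Attach independent standard normal variables $\xi_I$ to the dyadic intervals $I$. For $S=T$ or $S=R$, the midpoint construction represents a Brownian bridge at the points $S(t)$, with $t$ in the grid, as $\sum_I\psi_I^S(t)\xi_I$. The sum runs over the $O(L)$ intervals containing $t$ in their interior.

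   If $I=[a,b]$ has midpoint $c$ and $t\le c$, then $\psi_I^S(t)=\Psi(x,y,z)$, where
$$x^2=S(t)-S(a),\qquad y^2=S(c)-S(t),\qquad z^2=S(b)-S(c),$$
$$\Psi(x,y,z)=\frac{x^2}{\sqrt{x^2+y^2}}\cdot\frac{z}{\sqrt{x^2+y^2+z^2}},\qquad x,y,z\ge0,$$
and $\Psi=0$ where a denominator vanishes. The case $t>c$ is the mirror image. With $\varrho^2=x^2+y^2+z^2$, the first factor is at most $\varrho$ and has gradient norm at most 2. The second is at most 1 and has gradient norm at most $1/\varrho$. Hence $\Psi$ is 3-Lipschitz.

   Use the same $\xi_I$ for $T$ and $R$, complete both processes to Brownian bridges, and attach this coupling to the given $\tilde B$. The second bridge $B$ has the same conditional law whatever $\mathcal F$ is, so it is independent of $\mathcal F$.

3. **The error.** For a grid point $t\in[\delta_N/4,1/2]$, all points $a,c,b$ in step 2 lie in $\{0,1\}\cup[t/2,1/2]$. By (18), $\tilde B(T(t))-B(R(t))$ is conditionally centred normal with variance $\tilde O(L\varepsilon^2w(t))$. A union bound over the $O(N)$ grid points gives the assertion on the grid.

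   Between neighbouring grid points, $R$ increases by $O(w\varepsilon^2)$, and $T$ by $\tilde O(w\varepsilon^2)$ in view of (18). By (12), the additional error is $\tilde O(\varepsilon\sqrt{Lw})$. $\square$

## 6 Appendix

We collect the known results used above. Here $\phi_k$ is either the empirical distribution function or the quantile function of the first $k$ terms of an i.i.d. uniform sequence.

**Theorem A** [Komlós, Major and Tusnády, 1975; Csörgő and Révész, 1978]: There are couplings with Brownian bridges $B_k$ such that, for every $A>0$ and some $C=C(A)$,
$$\Pr\Big\{\sup_t|\phi_k(t)-t-k^{-1/2}B_k(t)|>Ck^{-1}\log k\Big\}\le Ck^{-A}.$$

**Theorem B** [Komlós, Major and Tusnády, 1975; Kiefer, 1970]: The sequence can be coupled with a Kiefer process $K$, whose sections $K(\cdot,k)$ are partial sums of independent Brownian bridges, so that $\sup_t|\phi_k(t)-t-K(t,k)/k|=O(\tau_k)$ a.s.

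**Theorem C** [Laws of the iterated logarithm; see Shorack and Wellner, 1986]: Almost surely, $\sup_t|\phi_k(t)-t|=O(\sqrt{\log\log k/k})$. For fixed $t\in(0,1)$, almost surely,
$$\limsup_k\frac{|\phi_k(t)-t|}{\{2t(1-t)\log\log k/k\}^{1/2}}=1.$$

**Theorem D** [Implied by Cameron and Martin, 1944]: Let $B$ be a Brownian bridge conditioned on its values at finitely many points. Let $\psi$ be absolutely continuous and vanish at these points and at 0 and 1. The total variation distance between the laws of $B$ and $B+\psi$ is at most $(\int\dot\psi^2)^{1/2}$.

**Theorem E** [Strassen, 1965]: Let $P_0,P_1$ be laws of $k$-dimensional vectors with $P_1(S)\le P_0(S+[-b,b]^k)+\delta$ for all closed $S$. Then there is a coupling $(Y_0,Y_1)$ of them with $\Pr(|Y_1-Y_0|_\infty>b)\le\delta$.
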